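# The Capacity of Learned Fourier Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Fourier embedding is a layer of cosine neurons with trainable frequencies. For one neuron on the unit ball of $\mathbb R^d$ with frequency norm at most $R$, Moeller et al. stated that the VC-dimension is $\Theta(\max\{d\log R,d+1\})$. We show that it equals $d(L+\log_2L)+O(d+\log L)$, where $L=\log_2(4+R/\sqrt d)$. This gives the leading constant and a second-order term, and it corrects the dependence on the dimension. We also find the leading constant for a whole layer: $D$ neurons with arbitrary output weights have VC-dimension $(1+o(1))Dd\log_2R$ as $R\to\infty$, with an explicit error term.

## 1 Introduction

Bochner's theorem represents a shift-invariant kernel as a distribution over frequencies. One can sample those frequencies [13], or one can train them, as in the *continuous kernel learning* (CKL) framework of Moeller, Srikumar, Swaminathan, Venkatasubramanian and Webb [11]. A sinusoid of unrestricted frequency has infinite VC-dimension, so the capacity of a trained embedding is governed by the bound $R$ on its frequencies.

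The main theorem of [11] addresses this capacity for one neuron, up to constant factors. It does not cover the classifier that CKL trains, which combines $D$ neurons. In this paper we obtain asymptotic formulas for both. Throughout, $\log$ has base 2, all implied constants are absolute, and
$$L=\log(4+R/\sqrt d).$$

Our results are as follows:

- One neuron has VC-dimension $d(L+\log L)+O(d+\log L)$ for all $d$ and $R$. In particular the order is $\Theta(dL)$, which is smaller than $d\log R$ when, for example, $R=\sqrt d$.
- The second-order term is present in every dimension, including $d=1$. The classical binary-digit construction is therefore not optimal.
- A layer of $D$ neurons has VC-dimension $Dd(L+\log L)+O(D^2\log L+D^4d^2)$. The lower bound holds even if all output weights and phases are frozen.

### 1.1 Technical Overview

On $m$ points of a line, the phases of a neuron trace a line in an $m$-dimensional torus as the frequency varies. Each labeling is a box, and shattering means that the line visits every box. With the usual points $2^{-i}$, the line crosses $O(1)$ walls per unit of frequency, although about $m$ crossings are possible. Using these extra crossings produces the term $d\log L$.

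We do this in two ways. An explicit construction uses the Chinese remainder theorem. A probabilistic construction, which works at every width, first covers part of the torus by a second moment argument. It then completes the cover with a finite-field Kakeya bound. That use of Kakeya sets is borrowed from the work of Ordentlich, Regev and Weiss on lattice coverings [12]. To use it here, we encode the completing translations in a few digits of the frequencies.

## 2 Prior Work on Capacity

### 2.1 A Single Neuron

Moeller et al. [11] place the points $2^{-i}$ on each axis and claim the lower bound $d\lfloor\log R\rfloor+1$. Their frequency vectors have *coordinates* as large as $R$, so the Euclidean norm can reach $R\sqrt d$. After rescaling, the construction gives $dL-O(d)$.

They also state the shatter function bound $O(R^dn^{d+1})$. For fixed $d$, this implies our upper bound up to a constant depending on $d$. What our upper bound adds is the dependence on $d$.

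### 2.2 Approaches Using Pfaffian Functions

For analytic activations and real inputs, the standard upper bounds come from the method of Karpinski and Macintyre [7]. Our upper bound for networks is a direct application of it, and the main new work is the matching lower bound. The method combines two facts.

**Fact 1** ([1, Theorem 7.6]). *Let $f(\theta,x)$ be smooth in $\theta\in\mathbb R^W$. Suppose that the solution set of every system of at most $W$ equations $f(\theta,x_i)=b_i$ has at most $B$ connected components. Then the sets $\{x:f(\theta,x)\ge0\}$ induce at most $B(en/W)^W$ subsets on any $n\ge W$ points.*

A *Pfaffian chain* of order $s$ and degree $\alpha$ is a sequence of analytic functions $q_1,\dots,q_s$ on $\mathbb R^W$ in which each first partial derivative of $q_i$ is a polynomial of degree at most $\alpha$ in $\theta,q_1,\dots,q_i$.

**Fact 2** (Khovanskii; a special case of [9, Theorem 1.2]). *For a chain of order $s$ and degree 4, the common zero set of finitely many cubic polynomials in $\theta,q_1,\dots,q_s$ has at most $2^{s^2}9^W(12W)^s$ connected components.*

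## 3 Generalization Bounds for a Single Embedding

**Definition 1** ([11]). Let $\mathcal G_d(R)$ be the family of ranges
$$\{x\in\mathbb R^d:\ \|x\|_2<1,\ \sin 2\pi(\omega\cdot x+\beta)\ge0\},\qquad \|\omega\|_2\le R,\quad \beta\in[0,1).$$
We write $V(d,R)$ for its VC-dimension.

**Theorem 1.** *For all $d\ge1$ and $R>0$,*
$$-O\big(d+\min\{\log L,\ d\log\log L\}\big)\ \le\ V(d,R)-d(L+\log L)\ \le\ \log L+O(d).$$

When $d\ge\log L$, this determines $V(d,R)$ to within $O(d)$, which is the effect of changing $R$ by a constant factor. The theorem is the conjunction of three lemmas.

**Lemma 1.** *$V(d,R)\ge d(L+\log L-\log\log L)-O(d)$, even with $\beta=0$.*

**Lemma 2.** *$V(d,R)\ge d(L+\log L)-O(d+\log L)$.*

**Lemma 3.** *$V(d,R)\le dL+(d+1)\log L+O(d)$.*

Lemma 2 is the case $D=1$ of Lemma 6, proved in Section 4.

### 3.1 The Explicit Lower Bound

We begin in one dimension.

**Lemma 4.** *There is a constant $C$ such that, for all large $m$, there are $m$ points of $(0,1)$ on which the functions $\sin2\pi tx$ with $|t|\le C2^m(\log m)/m$ take all $2^m$ strict sign patterns.*

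*Proof.* Put $b=\lceil6\log m\rceil$ and $k=\lfloor m/(3b)\rfloor$. By Ingham's theorem [6], $(x,x+x^{2/3}]$ contains a prime for all large $x$. Since $2^b\ge m^6$, there are distinct primes $q_1,\dots,q_k$ in $(2^b,2^b(1+2/k)]$. Their product $Q'$ is at most $e^22^{kb}$.

Set $b_1=\dots=b_k=b$ and $b_0=m-kb$, so that $Q'\le2^{b_0}$. Let $r_j=\lceil q_j/k\rceil$, a nonzero residue modulo $q_j$. By the Chinese remainder theorem, some integer $q_0\in(2^{b_0},2^{b_0+1}]$ satisfies
$$q_0r_jQ'/q_j\equiv1\pmod{q_j}\qquad(1\le j\le k).$$
Let $Q=q_0Q'=O(2^m)$ and $E_j=r_jQ/q_j$. Then $E_j$ is 1 modulo $q_j$ and 0 modulo every other $q_i$, including $q_0$. Moreover,
$$Q/k\le E_j\le2Q/k.$$

Our points are $2^l/q_j$ for $0\le j\le k$ and $0\le l<b_j$. Fix a sign pattern. The signs in block $j$ are read from the first $b_j$ binary digits of $t/q_j$. They are therefore correct for $t$ in an open interval of length $q_j/2^{b_j}>1$ modulo $q_j$. Choose $[u_j,u_j+1]$ inside this interval, with $u_0,\dots,u_k$ distinct modulo 1.

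For $s\in[u_0,u_0+1]$, define
$$t(s)=s+\sum_{j=1}^kE_j\lceil u_j-s\rceil .$$
Then $t(s)\in[u_j,u_j+1]+q_j\mathbb Z$ for all $0\le j\le k$, so every $t(s)$ realizes the pattern.

The function $t(s)$ is continuous apart from $k$ jumps, each of size at most $2Q/k$. Its net decrease is $\sum_jE_j-1\ge Q-1$. Hence some $t(s)$ lies within $2Q/k+1$ of a multiple of $Q$. Subtracting that multiple changes no sign. □

*Proof of Lemma 1.* We may assume that $L$ is large, so that $R/\sqrt d\ge2^{L-1}$. Take $m=\lfloor L+\log L-\log\log L-C'\rfloor$, with $C'$ a constant large enough that Lemma 4 needs only $|t|\le R/\sqrt d$. Put a copy of its points on each axis, and choose the coordinates of $\omega$ independently. □

### 3.2 The Upper Bound

Lemma 3 follows from a shatter function estimate.

**Lemma 5.** *For $n\ge d+1$, the family $\mathcal G_d(R)$ induces at most $2^{dL+O(d)}(n/(d+1))^{d+1}$ subsets on any $n$ points.*

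*Proof.* We may assume that the points $x_i$ lie in the unit ball. Write $\tilde x_i=(x_i,1)$ and $\theta=(\omega,\beta)$. Choose one witness $\theta$ for each induced subset. For small enough $\varepsilon\in(0,1/4)$, the witnesses lie in distinct open cells cut out of $K=\{\|\omega\|_2<R+1\}\times(-1,2)$ by the hyperplanes
$$H_{i,l}:\quad \tilde x_i\cdot\theta=l/2-(-1)^l\varepsilon,\qquad l\in\mathbb Z.$$

The number of cells is at most the number of subfamilies, including the empty one, that have independent normals and a common point in $K$. This is the usual deletion–restriction induction [14]. Adding a hyperplane $H$ creates one new cell for each cell of $H\cap K$, and each subfamily counted within $H$ extends by $H$.

Such a subfamily has the form $\{H_{i,l_i}\}_{i\in I}$ with $|I|=k\le d+1$. Fix a nonempty $I$, and let $\theta\in K$ be a common point. Round the coordinates of $\theta$ to neighboring integers, independently and without bias, to get $\theta'$. The variance of $\tilde x_i\cdot\theta'$ is at most $\|\tilde x_i\|_2^2/4\le1/2$. So some outcome satisfies
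$$\sum_{i\in I}|l_i-2\tilde x_i\cdot\theta'|\le(\sqrt2+2\varepsilon)k\le2k.$$

For a given $\theta'$, at most $(5k)^k/k!\le(5e)^k$ integer vectors $(l_i)$ satisfy this inequality, because the unit cubes centered at them fit in an $\ell_1$ ball of radius $5k/2$.

It remains to count the possible $\theta'$. The last coordinate has four possible values. The unit cube centered at the first $d$ coordinates lies in the Euclidean ball of radius $R+4\sqrt d=2^L\sqrt d$, whose volume is at most $(2^L\sqrt{2\pi e})^d$. Thus each $I$ contributes at most $2^{dL+O(d)}$ subfamilies. There are at most $(en/(d+1))^{d+1}$ choices of $I$. □

*Proof of Lemma 3.* If $n\ge d+1$ points are shattered, then
$$n\le dL+(d+1)\log\frac n{d+1}+O(d).$$
This forces $n/(d+1)=O(L)$. Substituting that estimate on the right proves the lemma. □

The points $e_1/2,\dots,e_d/2$ are shattered for every $R>0$. Together with Theorem 1, this gives the order in all regimes.

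**Corollary 1.** *$V(d,R)=\Theta\big(d\log(2+R/\sqrt d)\big)$ for all $d\ge1$ and $R>0$.*

In particular $V(d,\sqrt d)=\Theta(d)$, so Theorem 2 of [11] does not hold uniformly in $d$ and $R$.

If $\beta$ is fixed at 0, the proof of Lemma 5 runs in $\mathbb R^d$ and gives the upper bound $d(L+\log L)+O(d)$. Lemma 1 then matches its second term.

**Corollary 2.** *For fixed $d$ and $R\to\infty$, the ranges with $\beta=0$ have VC-dimension $d\log R+(d+o(1))\log\log R$.*

The standard VC inequality [2] converts Corollary 1 into a risk bound.

**Theorem 2.** *With probability at least $1-\delta$ over $n$ independent examples, every classifier in $\mathcal G_d(R)$ has risk at most its empirical risk plus $O\big(\sqrt{(dL+\ln(1/\delta))/n}\big)$.*

**Regularization.** The natural scale for a cap on the frequency norm is $\sqrt d$. Below it, tightening the cap changes the VC-dimension by at most a constant factor. Far above it, each doubling of the cap adds about $d$ on average.

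## 4 From One Embedding to a Network

**Definition 2.** Let $V_D(d,R)$ be the VC-dimension of the ranges
$$\Big\{x:\ \|x\|_2<1,\ \sum_{j=1}^Da_j\sin2\pi(\omega_j\cdot x+\beta_j)\ge0\Big\},\qquad\|\omega_j\|_2\le R,\quad a_j,\beta_j\in\mathbb R.$$

For $D=1$ this family is $\mathcal G_d(R)$.

**Theorem 3.** *For all $D,d\ge1$ and $R>0$,*
$$V_D(d,R)=Dd(L+\log L)+O(D^2\log L+D^4d^2).$$
*In particular, $V_D(d,R)=(1+o(1))DdL$ whenever $L/(D^3d)\to\infty$.*

Again we treat the two directions separately.

**Lemma 6.** *$V_D(d,R)\ge Dd(L+\log L)-O(D^2\log L+D^4d)$, even for the networks $\sum_j\cos2\pi\omega_j\cdot x$.*

**Lemma 7.** *$V_D(d,R)\le Dd(L+\log L)+2D\log L+O(D^4d^2)$.*

### 4.1 The Spectrum of the Output

Let $\mathbb T=\mathbb R/\mathbb Z$. For $z\in\mathbb T^D$ and an integer $m$, put
$$S(z)=\sum_{j=1}^D\cos2\pi z_j,\qquad F(z)=\max\{-1,\min\{1,m^2S(z)\}\}.$$
Both functions are invariant under signed permutations of the coordinates. Both change sign under translation by $(\frac12,\dots,\frac12)$. In particular, the Fourier coefficients $\hat F(k)$ are real and $\hat F(0)=0$.

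The cosine of a uniform angle lies in any given interval of length $2\gamma\le2$ with probability at most $\frac2\pi\arcsin\sqrt\gamma\le\sqrt\gamma$. Conditioning on all but one coordinate gives
$$\Pr(|S|<m^{-2})\le1/m.\tag{1}$$

The next lemma says that a proper subspace carries strictly less than its proportional share of the spectrum.

**Lemma 8.** *There is $c>0$ such that the following hold for all $D$, once $m$ exceeds an absolute constant.*

*(a) $\hat F(e_j)\ge c/\sqrt D$ for every $j$.*

*(b) If $U\subset\mathbb R^D$ is a subspace of dimension $0<r<D$, then $w(U):=\sum_{k\in U\cap\mathbb Z^D}\hat F(k)^2\le(r-c)/D$.*

*Proof.* (a) We have $\mathbb ES^2=D/2$ and $\mathbb ES^4\le3D^2/4$. Hölder's inequality then gives $\mathbb E|S|\ge\sqrt{D/6}$. By symmetry,
$$\hat F(e_j)=\mathbb E[FS]/D\ge(\mathbb E|S|-m^{-2})/D.$$

(b) The matrix $\sum_{k\ne0}\hat F(k)^2kk^\top/\|k\|_2^2$ commutes with all signed permutations, so it is scalar. Its trace is at most 1. Pairing it with the orthogonal projection $\pi_U$ yields
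$$\frac rD\ \ge\ \sum_{k\ne0}\hat F(k)^2\frac{\|\pi_Uk\|_2^2}{\|k\|_2^2}\ \ge\ w(U)+\hat F(e_1)^2\big(r-\#\{j:e_j\in U\}\big).$$
By (a), this proves (b) unless $U$ is a coordinate subspace.

Suppose that it is one, and let $w_2$ be the sum of $\hat F(k)^2$ over $k$ with at least two nonzero entries. A random $r$-subset of the coordinates contains a given coordinate with probability $r/D$. It contains two given coordinates with probability at most $(r-1)/D$. By symmetry, $w(U)\le(r-w_2)/D$. It remains to bound $w_2$ below.

Split the coordinates into groups of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Take independent uniform samples $y,y'$ of the first group and $z,z'$ of the second, and set
$$X=F(y,z)-F(y',z)-F(y,z')+F(y',z').$$
Functions of a single coordinate cancel in $X$, so $\mathbb EX^2\le16w_2$.

Let $a,a',b,b'$ be the cosine sums of $y,y',z,z'$. The event $a>-b>a'>-b'$ has positive probability for each $D\ge2$. This probability tends to $1/24$ by the central limit theorem, so it is bounded below uniformly in $D$. On this event $X=2$, outside a set of probability at most $4/m$ by (1). Hence $w_2=\Omega(1)$. □

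### 4.2 Covering the Torus

**Lemma 9.** *There are constants $C_0,C_1$ with the following property. Let $\ell=\log T\ge C_0D^3$ and $m=\lfloor D(\ell+\log\ell)\rfloor$. Then for some $\xi\in[0,1]^m$, the set*
$$A=\big\{\zeta\in(\mathbb T^D)^m:\ \text{some }t\in[0,T]^D\text{ has }S(\zeta_i+\xi_it)\ge m^{-2}\text{ for all }i\big\}$$
*has measure at least $(2D)^{-C_1D}$.*

*Proof.* We use a truncated second moment. Note that $m\ge D\ell\ge C_0D^4$ and $2^m\le(T\ell)^D$.

*Truncation.* Let $P=\{S\ge m^{-2}\}$, and let $\nu$ be the probability measure on $\mathbb T^D$ with density $1+F$. This density equals 2 on $P$, so (1) gives $\nu^m(P^m)\ge(1-1/m)^m\ge1/4$.

Put $\alpha=1-\ln2$ and
$$G_{v,v'}(z)=F(z+v)-\alpha F(z+v)F(z+v').$$
Let $\mathcal E$ be the set of $(z_i)\in P^m$ such that
$$\frac1m\sum_iG_{v,v'}(z_i)\le\int G_{v,v'}\,d\nu+\varepsilon\quad\text{for all }v,v'\in\mathbb T^D,\tag{2}$$
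where $\varepsilon=C\sqrt{D(\log m)/m}$.

The functions $G_{v,v'}$ are bounded by 2 and are $O(Dm^2)$-Lipschitz in $(v,v')$ for the maximum norm. Apply Hoeffding's inequality on a grid of mesh $m^{-5}$, which has $m^{10D}$ points. For a suitable constant $C$, condition (2) fails with $\nu^m$-probability at most $1/8$. Thus $\nu^m(\mathcal E)\ge1/8$.

*Moments.* Choose $\xi$ and $\zeta$ uniformly and independently. Let $Z$ be the volume of the set of $t\in[0,T]^D$ with $(\zeta_i+\xi_it)_i\in\mathcal E$. If $Z>0$, then $\zeta\in A$. Define
$$\phi_\Delta(z)=\int_0^1F(z+s\Delta)\,ds,\qquad J(\Delta)=\int_{\mathcal E}\prod_i\big(1+\phi_\Delta(z_i)\big)\,d\nu^m.$$
For fixed $t$, the vector $(\zeta_i+\xi_it)_i$ is uniform and independent of $\xi$. Since $\mathbf 1_P\le(1+F)/2$, we get
$$\mathbb EZ\ge T^D2^{-m}/8,\qquad \mathbb EZ^2\le T^D4^{-m}\int_{[-T,T]^D}J(\Delta)\,d\Delta.$$
We have $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. By averaging over $\xi$, it therefore suffices to show that
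$$\int_{[-T,T]^D}J(\Delta)\,d\Delta\le(2D)^{O(D)}T^D.\tag{3}$$

We use two bounds on $J$, with inner products and norms taken in Lebesgue measure. Dropping the restriction to $\mathcal E$ gives
$$J(\Delta)\le(1+\langle F,\phi_\Delta\rangle)^m.\tag{4}$$

For the second bound, note that $1+u\le e^{u-\alpha u^2}$ on $[-1,1]$, because $(u-\ln(1+u))/u^2$ is decreasing. The function $\phi_\Delta-\alpha\phi_\Delta^2$ is an average of functions $G_{v,v'}$, so (2) applies to it. Also, $\phi_\Delta$ and $F\phi_\Delta^2$ have Lebesgue integral zero, since they change sign under translation by $(\frac12,\dots,\frac12)$. Hence
$$J(\Delta)\le\exp\big(m(\langle F,\phi_\Delta\rangle-\alpha\|\phi_\Delta\|_2^2+\varepsilon)\big).\tag{5}$$

*Resonances.* We have $|\hat\phi_\Delta(k)|=\lambda_k|\hat F(k)|$, where $0\le\lambda_k\le\min\{1,1/|k\cdot\Delta|\}$. Define
$$U=\operatorname{span}\{k\in\mathbb Z^D:\ \|k\|_\infty\le m^3,\ |k\cdot\Delta|\le m\},\qquad r=\dim U.$$
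Parseval's identity for $\nabla F$ gives $\sum_k\|k\|_2^2\hat F(k)^2\le Dm^4$. So the frequencies with $\|k\|_\infty>m^3$ have total weight at most $1/m$, and
$$\sum_{k\notin U}\lambda_k\hat F(k)^2\le2/m.\tag{6}$$

The $\Delta\in[-T,T]^D$ with a given value of $r$ occupy volume at most
$$(3m^3)^{Dr}(2m)^r(2T)^{D-r}\le m^{O(D^2)}T^{D-r}.\tag{7}$$
To see this, choose $r$ independent vectors from the set spanning $U$. Their matrix has a nonzero integer $r\times r$ minor, and we integrate first over the corresponding coordinates of $\Delta$.

We now split the integral in (3) according to $r$.

*Case $r=0$.* By (4) and (6), $J\le e^2$. The contribution is at most $e^2(2T)^D$.

*Case $0<r<D$.* On $[0,1]$ we have $\lambda-\alpha\lambda^2\le\ln2$. So (5), (6) and Lemma 8(b) give
$$J\le2^{m(r-c)/D}e^{2+\varepsilon m}.$$
Using $2^{mr/D}\le T^rm^D$ and (7), the contribution of each such $r$ is at most
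$$T^D\,2^{-cm/D+O(D^2\log m+\sqrt{Dm\log m})}\le T^D.$$
The last step holds for large $C_0$, since $D^3(\log m)/m=O(C_0^{-3/4})$.

*Case $r=D$.* For $a,b\in[-1,1]$ we have $1-ab\ge|a-b|$. Therefore, for every $v$ and $j$,
$$1-\langle F,F(\cdot+v)\rangle\ge\|F-F(\cdot+v)\|_1\ge2\hat F(e_j)|\sin\pi v_j|.$$
Average this over $v=s\Delta$, $s\in[0,1]$. By Lemma 8(a) and (4), there is a constant $c'>0$ with
$$J(\Delta)\le(T\ell)^D\exp\big(-c'm\min\{1,\|\Delta\|_\infty\}/\sqrt D\big).$$
The region $\|\Delta\|_\infty\le1$ contributes at most
$$(T\ell)^D\,2^DD!\,\big(\sqrt D/(c'm)\big)^D\le(2D)^{O(D)}T^D.$$
By (7), the rest of this case contributes at most $T^Dm^{O(D^2)}e^{-c'm/\sqrt D}\le T^D$. This proves (3). □

We complete the partial cover by the method of [12].

**Lemma 10.** *Let $p$ be prime, let $N\ge2$, and let $A\subset\mathbb T^N$ have measure greater than $N/p$. There are $v,v'\in\{0,\dots,p-1\}^N$ such that, for every $\zeta\in\mathbb T^N$, some $a,b\in\{0,\dots,p-1\}$ put $\zeta+(av+bv')/p$ within $1/p$ of $A$ in the maximum norm.*

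*Proof.* Kopparty, Lev, Saraf and Sudan [8, Corollary 2] proved that a subset of $\mathbb F_p^N$ containing a translate of every two-dimensional subspace has density at least $1-N(p-1)/p^2$.

Let $K$ be the set of $w\in\mathbb F_p^N$ whose cube $(w+[0,1)^N)/p$ misses $A$. Its density is less than $1-N/p$. So some two-dimensional subspace has no translate inside $K$. Take $v,v'$ to be a basis of that subspace. □

### 4.3 The Lower Bound

*Proof of Lemma 6.* We may assume that $L\ge C_2D^3$ for a large constant $C_2$, since otherwise the claim is trivial. We first work in a group of $g\le\lceil\log L\rceil$ coordinates.

*Parameters.* By Bertrand's postulate, there is a prime $p$ with
$$p>\max\{2gD^2L(2D)^{C_1Dg},\ 128D^3L^2\},\qquad\log p=O(gD\log(2D)+\log L).$$
Set
$$M=p^{4D},\qquad T_1=2^{L-3}/(pM),\qquad T_2=\dots=T_g=2^{L-2}.$$
Since $\log(pM)=O(L^{2/3}\log^2L)$, a large $C_2$ ensures that $\log T_k\ge L/2\ge C_0D^3$ for every $k$.

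Apply Lemma 9 to each $T_k$. This gives sizes $m_k\le2DL$, numbers $\xi_u$ indexed by $u=(k,i)$ with $i\le m_k$, and sets $A_k$. The product $A=\prod_kA_k$ lies in a torus of dimension $N=D\sum_km_k\le2gD^2L$, and its measure exceeds $N/p$. Let $(v_{uj})$ and $(v'_{uj})$ be the vectors supplied by Lemma 10.

*Points.* Store these vectors as base-$p$ digits, separated by zeros:
$$\eta_u=\sum_{j=1}^D\big(v_{uj}p^{-(4j-3)}+v'_{uj}p^{-(4j-1)}\big)\in[0,1).$$
Then $M\eta_u$ is an integer. For $a,b\in\{0,\dots,p-1\}$, let $h_j=ap^{4j-4}+bp^{4j-2}<M$. Shifting digits shows that $h_j\eta_u$ is within $2/p$ of $(av_{uj}+bv'_{uj})/p$ modulo 1.

For $u=(k,i)$, define
$$x_u=\begin{cases}\big(\eta_u+\xi_u/(pM)\big)e_1,&k=1,\\ \eta_ue_1+\xi_ue_k,&k\ge2.\end{cases}$$

*Frequencies.* Fix labels $y_u\in\{\pm1\}$. Let $\zeta_u\in\mathbb T^D$ be $0$ if $y_u=1$, and $(\frac12,\dots,\frac12)$ otherwise. Lemma 10 gives $a,b$ and a point $\zeta^*\in A$ within $1/p$ of $\zeta+(av+bv')/p$. By the definition of $A$, there are $t^{(k)}\in[0,T_k]^D$ with
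$$S(\zeta_u^*+\xi_ut^{(k)})\ge(2DL)^{-2}\qquad\text{for all }u=(k,i).$$
Take
$$\omega_{j1}=M\lfloor pt_j^{(1)}\rfloor+h_j,\qquad\omega_{jk}=t_j^{(k)}\quad(k\ge2).$$
We have $\omega_{j1}\eta_u\equiv h_j\eta_u\pmod1$ and $|\omega_{j1}/(pM)-t_j^{(1)}|\le1/p$. Consequently $\zeta_{uj}+\omega_j\cdot x_u$ is within $4/p$ of $\zeta^*_{uj}+\xi_ut_j^{(k)}$ modulo 1. It follows that
$$y_u\sum_j\cos2\pi\omega_j\cdot x_u=S\big(\zeta_u+(\omega_j\cdot x_u)_j\big)\ge\frac1{4D^2L^2}-\frac{8\pi D}p>0.$$

Here $\|x_u\|_2<2$ and $|\omega_{jk}|\le2^{L-2}$. Halve the points and double the frequencies. The points now lie in the unit ball, and every frequency coordinate is at most $2^{L-1}\le R/\sqrt d$.

*Counting.* The number of points shattered in this group is
$$\sum_km_k\ge gD(L+\log L)-O(gD+D^2\log p)\ge gD(L+\log L)-O(gD^4+D^2\log L).$$
Partition the $d$ coordinates into at most $1+d/\log L$ such groups. Their points lie in orthogonal coordinate subspaces, so concatenating the frequency vectors shatters the union. Each concatenated vector has norm at most $R$. Summing over the groups proves the lemma. □

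### 4.4 The Upper Bound

*Proof of Lemma 7.* Write the network as
$$f=\sum_j\big(u_j\cos2\pi\omega_j\cdot x+v_j\sin2\pi\omega_j\cdot x\big).$$
Every admissible frequency coordinate has the form
$$\omega_{jk}=\bar\omega_{jk}+\frac{\tanh s_{jk}}{4d},\qquad\bar\omega_{jk}\in\tfrac1{4d}\mathbb Z\cap[-R,R],\quad s_{jk}\in\mathbb R.$$
There are at most $(8dR+1)^{Dd}\le2^{DdL+O(Dd\log(2d))}$ choices of $\bar\omega$. Fix one. The remaining parameters $(u,v,s)$ range over $\mathbb R^W$, where $W=D(d+2)$.

For $x$ in the unit ball, $\psi_j=\pi(\omega_j-\bar\omega_j)\cdot x$ lies in $(-\pi/4,\pi/4)$. Given at most $W$ points, list the functions $\tanh s_{jk}$, followed by $\tan\psi_j$ and $\cos^2\psi_j$ for each point. This is a Pfaffian chain of degree 4 and order at most $Dd+2DW=O(D^2d)$.

Since $\sin2\psi=2\tan\psi\cos^2\psi$ and $\cos2\psi=2\cos^2\psi-1$, each value of $f$ is a cubic polynomial in the parameters and the chain. By Fact 2, Fact 1 applies with $B=2^{O(D^4d^2)}$. So a shattered set of size $n\ge W$ satisfies
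$$n\le DdL+W\log(en/W)+O(D^4d^2).$$
This forces $n/W=O(L+D^3d)$. Substituting on the right gives $n\le DdL+W\log L+O(D^4d^2)$. □

This completes the proofs of Theorems 1 and 3. Two gaps remain. For one neuron with a free phase and fixed $d$, the coefficient of $\log\log R$ is located only between $d$ and $d+1$. For networks, the term $D^4d^2$ keeps Theorem 3 from being sharp when $\log R$ is small compared with $D^3d$.

## 5 Related Work

**Unbounded frequencies.** The infinite VC-dimension of $\operatorname{sgn}\sin tx$ is classical [1, Lemma 7.2]. Harman, Kulkarni and Narayanan [4] study which finite samples a single sinusoid can approximate. Lemma 4 addresses how large a frequency is needed to realize all signs on a well-chosen sample.

**Discrete inputs.** Huang and Li [5] bound the capacity of two-layer sine networks nearly linearly in the number of parameters when the inputs are bounded integer vectors. Mixon and Peterson [10] bound the VC-dimension of signs of sparse Walsh polynomials. Theorem 3 allows arbitrary real inputs and identifies the leading constant.

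**Coverings and Kakeya sets.** The bound from [8] used in Lemma 10 builds on Dvir's polynomial method [3]. Its application to completing a partial cover is due to [12]. In our setting, all $D$ neurons see the same points, so their phases cannot be chosen independently. Lemmas 8 and 9 control this dependence.
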